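# Exact sampling of Immanantal Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Immanantal Point Processes (IPPs) were defined by Diaconis and Evans [8] as a family of particle distributions, one for each character of the symmetric group. Determinantal Point Processes (DPPs) lie at one end of the family and permanental processes at the other. Both ends have classical exact samplers. For a general character the density is intractable, and no polynomial-time sampler appears to have been known.

This article proves that every IPP with a positive semidefinite kernel is a mixture of superpositions of elementary DPPs. There is one DPP for each column of the Young diagram, and they are independent given a random flag of subspaces. We then show that the flag can be drawn exactly by a sequence of small Gaussian eliminations with random pivots. For every irreducible character, $k$ points on $n$ sites can thus be sampled exactly with $O(n^3+nk^3)$ operations and at most $nk$ one-dimensional draws. This is the operation count of the standard spectral DPP sampler.

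The same representation yields a van der Waerden inequality for immanants, from which the likelihood of any sample can be computed deterministically, in polynomial time, to within a factor $e^{5k}$.

## 1 Introduction

Macchi [21] modeled the locations of fermions with determinants of a kernel matrix and those of bosons with permanents. These are two instances of the *immanant*
$$\operatorname{imm}_\lambda(A)=\sum_{\sigma\in S_k}\chi^\lambda(\sigma)\prod_{i=1}^kA_{i,\sigma(i)},$$
where $\chi^\lambda$ is the irreducible character of $S_k$ indexed by a partition $\lambda=(\lambda_1\ge\dots\ge\lambda_r>0)$ of $k$. The single column $(1^k)$ gives the determinant and the single row $(k)$ gives the permanent. By a theorem of Schur, immanants of positive semidefinite matrices are nonnegative, and Diaconis and Evans [8] used them to define a point process for each $\lambda$.

**Definition 1.** Let $K\in\mathbb C^{n\times n}$ be Hermitian positive semidefinite of rank $N\ge r$. The finite **Immanantal Point Process** $\operatorname{IPP}(\lambda,K)$ is the random multiset $\{x_1,\dots,x_k\}$ of sites in $[n]=\{1,\dots,n\}$, where the sequence $x\in[n]^k$ has probability proportional to
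$$\operatorname{imm}_\lambda(K_x),\qquad K_x=(K_{x_a,x_b})_{a,b\le k}.$$

For $\lambda=(1^k)$ this is the $k$-DPP with $L$-ensemble kernel $K$ [19]. If $K$ is also an orthogonal projection of rank $k$, it is an **elementary DPP**.

Hough et al. [17] showed that Hermitian DPPs are mixtures of elementary ones, which leads to the $O(n^3+nk^3)$ spectral sampler of [19]. Permanental processes are Poisson processes driven by the squared modulus of a Gaussian field [17, 21]. Poulson [25], whose introduction recalls the immanantal family, showed that a DPP can be sampled by an LU factorization in which each pivot is randomly modified just before it is used. We will use the corresponding result for projections.

**Theorem 1 ([13, Alg. 2], [25, Thm. 3]).** *If $U\in\mathbb C^{n\times m}$ has orthonormal columns, then $m$ steps of randomly pivoted Cholesky factorization of $UU^H$ return each $m$-subset $S$ with probability $|\det U_{S,:}|^2$, in $O(nm^2)$ operations.*

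These factorization samplers work because the conditional probabilities of a DPP are entries of Schur complements. For another character, even the last conditional probability is a ratio of immanants. Curticapean [7] proved that evaluating immanants is #P-hard for efficiently constructible families of shapes with polynomially many boxes outside the first column. Positivity does not remove the difficulty: positive semidefinite permanents are NP-hard to approximate within $e^{(\gamma-\varepsilon)k}$, where $\gamma$ is Euler's constant [10].

Our main contribution is to show that every IPP can nevertheless be sampled exactly, without evaluating any immanant. Section 2 reduces the problem to Theorem 1 and the choice of a random flag. Section 3 samples the flag by carrying the random-pivot idea of [25] over to continuous variables. Section 4 turns to likelihoods. For the permanent, deterministic simply exponential approximations are due to [3], and the optimal base to [2]; we obtain one, with a larger base, for every character.

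Several ingredients are classical. The integrals in Proposition 2 come from the theory of zonal polynomials [11, 18]. The interlacing densities in Proposition 4 appear in [4, 6, 12], and the eigenvalue chain of a growing Wishart matrix appears in [9, 12]. The closest algorithmic work is that of Leake, McSwiggen and Vishnoi [20], who sample Harish-Chandra–Itzykson–Zuber densities approximately by running a Markov chain on interlacing eigenvalues and lifting the result to a matrix. We lift eigenvalues in the same way, but draw them exactly.

## 2 Prototype flag-based IPP sampling

Let $\lambda'_1\ge\dots\ge\lambda'_{\lambda_1}$ be the column lengths of $\lambda$, and let $H_\lambda$ be the product of its hook lengths. We write $s_\lambda(C)$, $e_m(C)$ and $h_m(C)$ for the Schur, elementary and complete symmetric polynomials in the eigenvalues of $C$; standard facts about them may be found in [22]. Throughout, $Z=\operatorname{diag}(z)$, Gaussian vectors are centered and circularly symmetric complex, and
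$$\Delta_\lambda(C)=\prod_{c=1}^{\lambda_1}\det C_{[\lambda'_c]},$$
where $C_{[m]}$ is the leading $m\times m$ block of $C$. For upper-triangular $R$,
$$\Delta_\lambda(R^HCR)=\Delta_\lambda(C)\prod_{j\le r}|R_{jj}|^{2\lambda_j}.\tag{1}$$

**Proposition 1.** *For any $K\in\mathbb C^{n\times n}$,*
$$\sum_{x\in[n]^k}\operatorname{imm}_\lambda(K_x)\,z_{x_1}\cdots z_{x_k}=k!\,s_\lambda(KZ).$$
*Thus $\operatorname{IPP}(\lambda,K)$ has probability generating function $s_\lambda(KZ)/s_\lambda(K)$. When $n=k$, the coefficient of $z_1\cdots z_k$ in $s_\lambda(KZ)$ is $\operatorname{imm}_\lambda(K)$.*

*Proof.* For a fixed $\sigma$, the sum over $x$ of $\prod_aK_{x_a,x_{\sigma(a)}}z_{x_a}$ is the product of $\operatorname{tr}((KZ)^\ell)$ over the cycle lengths $\ell$ of $\sigma$. Summing against $\chi^\lambda$ gives $k!\,s_\lambda(KZ)$ by the Frobenius character formula. The last claim holds because permuting rows and columns simultaneously does not change an immanant. ∎

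**Proposition 2.** *Let $C\in\mathbb C^{m\times m}$ with $m\ge r$. If $\Omega$ is a Haar unitary matrix and $G\in\mathbb C^{m\times r}$ has independent standard Gaussian entries, then*
$$\mathbb E\,\Delta_\lambda(\Omega^HC\Omega)=\frac{s_\lambda(C)}{s_\lambda(I_m)},\qquad \mathbb E\,\Delta_\lambda(G^HCG)=H_\lambda\,s_\lambda(C).$$

*Proof.* Let $\pi$ be the natural action on $\bigotimes_c\bigwedge^{\lambda'_c}\mathbb C^m$, and let $v=\bigotimes_c(\mathbf e_1\wedge\dots\wedge\mathbf e_{\lambda'_c})$, so that $\Delta_\lambda(C)=v^H\pi(C)v$. The unit vector $v$ is a highest-weight vector and generates an irreducible subspace with character $s_\lambda$. By Schur's lemma, the mean of $\pi(\Omega)vv^H\pi(\Omega)^H$ is the projection onto that subspace divided by its dimension, $s_\lambda(I_m)$. This proves the first identity.

In the QR decomposition of $G$, the orthonormal factor consists of $r$ columns of a Haar unitary and is independent of $R$. The $|R_{jj}|^2$ are independent Gamma variables of shape $m-j+1$, so
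$$\mathbb E\prod_j|R_{jj}|^{2\lambda_j}=\prod_{j\le r}\prod_{c\le\lambda_j}(m+c-j)=H_\lambda s_\lambda(I_m)$$
by the hook-content formula. The second identity now follows from (1). ∎

Write $K=VV^H$ with $V\in\mathbb C^{n\times N}$. The matrix $W=VG$ has $r$ independent Gaussian columns of covariance $K$, and Proposition 2 with $C=V^HZV$ gives
$$\mathbb E\,\Delta_\lambda(W^HZW)=H_\lambda s_\lambda(KZ).\tag{2}$$

**Definition 2.** A **$\lambda$-frame** of $K$ is a random $W\in\mathbb C^{n\times r}$ with density $\Delta_\lambda(W^HW)/(H_\lambda s_\lambda(K))$ relative to this Gaussian law. Its **flag** is $F_1\subset\dots\subset F_r$, where $F_m$ is the span of the first $m$ columns.

Since $N\ge r$, we have $s_\lambda(K)>0$, and $\dim F_m=m$ almost surely.

**Theorem 2 (Flag-based IPP sampling).** *Draw a $\lambda$-frame of $K$. Given its flag, draw $S_1,\dots,S_{\lambda_1}$ independently, with $S_c$ from the elementary DPP whose kernel is the projection onto $F_{\lambda'_c}$. Then the multiset union of the $S_c$ has law $\operatorname{IPP}(\lambda,K)$.*

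*Proof.* Let $W=UR$ be a QR decomposition. By Cauchy–Binet, $S_c$ has conditional generating function $\det (U^HZU)_{[\lambda'_c]}$. By independence and (1), the union has conditional generating function
$$\Delta_\lambda(U^HZU)=\frac{\Delta_\lambda(W^HZW)}{\Delta_\lambda(W^HW)}.$$
The denominator cancels against the density of the frame, so by (2) the mean is $s_\lambda(KZ)/s_\lambda(K)$. Proposition 1 identifies the law. ∎

**Algorithm 1.** Prototype IPP sampling.

```
W := frame(λ, K);  U := gram_schmidt(W);  sample := []
for c in 1..λ_1:
  sample.extend(elementary_dpp(U[:, 1..λ'_c]))
return sample
```

For $\lambda=(k)$, the points are independent given one random vector, which is the Gaussian description of bosons. For $\lambda=(1^k)$, we obtain a mixture of elementary DPPs. For $\lambda=(2,1)$, two points come from a random plane and a third from a random line inside it.

When $K$ is a projection, the case studied in detail in [8], the law of the frame is invariant under unitary maps of the range of $K$. The flag is then uniform, and it suffices to orthogonalize $r$ Gaussian vectors.

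Two extensions are immediate. By Proposition 1, the process of a reducible character $\sum_\lambda c_\lambda\chi^\lambda$ is the mixture of the irreducible ones with weights proportional to $c_\lambda s_\lambda(K)$. And the proofs apply unchanged to a finite-rank kernel on any measure space, with $Z$ acting as multiplication by a bounded function.

## 3 Factorization-based sampling of the flag

For a general kernel, the flag is not uniform. We will build the frame one row at a time, in the eigenbasis of $K$, while tracking the spectrum of its $r\times r$ Gram matrix. Each new spectrum turns out to have a determinantal density on a box.

We count operations in exact arithmetic, allowing square roots, exponentials, and uniform and Gaussian variates. As usual, a Hermitian eigendecomposition is charged $O(n^3)$ operations. We separately count *scalar draws*, each of which inverts one explicit univariate distribution function.

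**Algorithm 2.** Right-looking elimination with continuous random pivots. Here `f(y)` is a row vector of length `m`.

```
A := rows (integral of f over I_1), ..., (integral of f over I_d),
     followed by the m - d fixed rows
C := inverse(A)
for j in 1..d:
  Draw y_j from I_j with density f(y) C[:, j]
  C[:, j] /= f(y_j) C[:, j]
  C[:, j+1..m] -= C[:, j] (f(y_j) C[:, j+1..m])
return y
```

**Proposition 3.** *Let $f$ be integrable on the intervals $I_1,\dots,I_d$. Let $F(y)$ be the $m\times m$ determinant with rows $f(y_1),\dots,f(y_d)$ followed by $m-d$ fixed rows, and suppose that $F$ has one strict sign on $I_1\times\dots\times I_d$. Then Algorithm 2 samples the density proportional to $|F|$ on this box. Apart from evaluating and integrating $f$, it uses $O(m^3)$ operations and $d$ scalar draws.*

*Proof.* Let $A_j$ be $A$ with its first $j-1$ rows replaced by $f(y_1),\dots,f(y_{j-1})$. By multilinearity, $\det A_j$ is the integral of $F$ over $y_j,\dots,y_d$. The conditional density of $y_j$ is therefore $\det A_{j+1}/\det A_j$, which equals $f(y_j)A_j^{-1}\mathbf e_j$ by Cramer's rule.

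The loop invariant is that columns $j,\dots,m$ of $C$ are those of $A_j^{-1}$. The pivot is the conditional density at the drawn point, so it is almost surely positive. After the two updates, the new row $f(y_j)$ has product one with column $j$ and product zero with the later columns. Products with all other rows are unchanged. This maintains the invariant. ∎

Write $\operatorname{Van}(y)=\prod_{i<j}(y_i-y_j)$.

**Proposition 4.** *Let $B$ be Hermitian with distinct eigenvalues $b_1>\dots>b_d$, possibly of higher multiplicity. Let the components of $x$ in the corresponding eigenspaces have squared norms $\omega_1,\dots,\omega_d>0$.*

*(a) The spectrum of $B+xx^H$ is that of $B$ with one copy of each $b_l$ replaced by some $y_l\in(b_l,b_{l-1})$, where $b_0=\infty$. Moreover, $\sum\omega_l=\sum y_l-\sum b_l$.*

*(b) If $\|x\|=1$, the spectrum of the compression of $B$ to $x^\perp$ is that of $B$ with one copy of each $b_l$ removed and values $y_l\in(b_{l+1},b_l)$, $l<d$, inserted.*

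*The map $\omega\mapsto y$ is a bijection from the positive orthant in (a), or the open simplex in (b), onto the indicated box. Its inverse is*
$$\omega_l=\left|\frac{\prod_j(b_l-y_j)}{\prod_{j\ne l}(b_l-b_j)}\right|.\tag{3}$$
*The Jacobian of (3) is $\operatorname{Van}(y)/\operatorname{Van}(b)$ in (a), and is proportional to $\operatorname{Van}(y)$ in (b). In both cases $(y_jI-B)^{-1}x$ is an eigenvector for $y_j$.*

*Proof.* The ratio of the new characteristic polynomial to the old one is $1-\sum_l\omega_l/(t-b_l)$ in (a) and $\sum_l\omega_l/(t-b_l)$ in (b). Monotonicity between the poles locates the zeros, so the ratio equals $\prod_j(t-y_j)/\prod_l(t-b_l)$. Taking residues gives (3). Conversely, for every $y$ in the box, this rational function has residues of the required sign, and in (b) they sum to one.

Since $\partial\omega_l/\partial y_j=-\omega_l/(b_l-y_j)$, the Jacobians follow from the Cauchy determinant; in (b) we use the coordinates $\omega_1,\dots,\omega_{d-1}$. The sum rule compares traces. Finally, $v=(y_jI-B)^{-1}x$ satisfies $Bv=y_jv-x$, with $x^Hv=1$ in (a) and $x^Hv=0$ in (b). ∎

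We define $\operatorname{lift}(B,y)=\sum_l\sqrt{\omega_l}\,\phi_l$, where $\omega$ is given by (3) and the $\phi_l$ are independent uniform unit vectors in the eigenspaces of $B$.

It remains to integrate out the rows which have not yet been drawn. For a row vector $p=(p_1,\dots,p_r)$ of polynomials and an $r\times r$ matrix $B$ with eigenvalues $b$, put
$$\mathcal S[p](B)=\frac{\det[p_j(b_l)]_{l,j}}{\operatorname{Van}(b)}.$$
This is a symmetric polynomial in $b$, and it equals $s_\lambda(B)$ when $p_j(t)=t^{\lambda_j+r-j}$. For $a>0$, let
$$T_ap(t)=\frac1a\int_t^\infty e^{-(y-t)/a}p(y)\,dy.$$
Equivalently, $q=T_ap$ is the polynomial solution of $q-aq'=p$, so it is found by back substitution in linear time.

**Proposition 5.** *If $B$ is Hermitian and $x$ is Gaussian with covariance $aI_r$, then*
$$\mathbb E\,\mathcal S[p](B+xx^H)=\mathcal S[T_ap](B).$$

*Proof.* By continuity we may assume that $B$ has simple spectrum. The $\omega_l$ are independent exponentials of mean $a$, so by Proposition 4(a) the new eigenvalues have density
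$$a^{-r}e^{-\sum_l(y_l-b_l)/a}\operatorname{Van}(y)/\operatorname{Van}(b)$$
on their box. The factor $\operatorname{Van}(y)$ cancels, and the expectation is
$$\frac{e^{\sum_lb_l/a}}{\operatorname{Van}(b)}\det\left[\frac1a\int_{b_l}^{b_{l-1}}e^{-y/a}p_j(y)\,dy\right]_{l,j}.$$
Adding to each row all those above it extends the integrals to $(b_l,\infty)$. Multiplying row $l$ by $e^{b_l/a}$ then gives $T_ap(b_l)$. ∎

**Algorithm 3.** Exact sampling of a $\lambda$-frame of $K=Q\operatorname{diag}(a_1,\dots,a_N)Q^H$, where $Q$ has orthonormal columns and all $a_i>0$.

```
p[N] := (t^(λ_j + r - j) for j in 1..r)
for i in N..1:  p[i-1] := T_{a_i} p[i]
B := zeros(r, r)
for i in 1..N:                          # Draw the rows
  d := min(i, r);  b := distinct eigenvalues of B
  y := Alg. 2 with I_l = (b_l, b_{l-1}) for l <= d,
       f(t) = exp(-t / a_i) p[i](t), and, as fixed rows,
       the derivatives of p[i] at 0 of orders 0..r-d-1
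  x_i := lift(B, y);  B += x_i x_i^H
for m in r..2:                          # Rotate the columns
  b := eigenvalues of B
  y := Alg. 2 with I_l = (b_{l+1}, b_l) for l < m and
       f(t) = (t^(λ_j - λ_m + m - 1 - j) for j in 1..m-1)
  u_m := lift(B, y)
  B := compression of B to the complement of u_m, ..., u_r
u_1 := uniform unit vector in the remaining line
return Q [x_1 ... x_N]^H [u_1 ... u_r]
```

**Theorem 3 (Factorization-based IPP sampling).** *For every partition $\lambda$ of $k$ with $r$ rows and every positive semidefinite $K$ of order $n$ and rank $N\ge r$, Algorithms 1–3 almost surely return an exact sample of $\operatorname{IPP}(\lambda,K)$. After one eigendecomposition of $K$, each sample costs*
$$O\big(nr(N+k)+Nr^3\big)$$
*operations and $Nr$ scalar draws. Each scalar density is a polynomial of degree at most $k$, possibly multiplied by an exponential. In particular, the total number of operations is $O(n^3+nk^3)$.*

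*Proof.* By Theorem 2, it suffices to show that Algorithm 3 returns a $\lambda$-frame. Let $X\in\mathbb C^{N\times r}$ have rows $x_i^H$. As a reference law, take the $x_i$ to be independent Gaussians of covariance $a_iI_r$. Then $QX$ has the Gaussian law of Definition 2, and its Gram matrix is $X^HX=\sum_ix_ix_i^H$.

Suppose that $X$ is drawn with density proportional to $s_\lambda(X^HX)$ relative to the reference law. Suppose that $\Omega\in U(r)$ is then drawn with density proportional to $\Delta_\lambda(\Omega^HX^HX\Omega)$ relative to Haar measure. By Proposition 2, the normalizing constant of the second density cancels the first density. The pair therefore has density proportional to $\Delta_\lambda((X\Omega)^HX\Omega)$. The reference law is invariant under $X\mapsto X\Omega$, so $QX\Omega$ is a $\lambda$-frame. We show that the two main loops perform these two draws.

*The rows.* Let $B_i=\sum_{j\le i}x_jx_j^H$. By Proposition 5, integrating $s_\lambda(B_N)$ over $x_{i+1},\dots,x_N$ leaves $\mathcal S[p[i]](B_i)$. This is positive whenever $B_i$ has rank $\min(i,r)$, because $B_N$ is then almost surely positive definite. The required conditional density of $x_i$ is thus its Gaussian density multiplied by a constant times $\mathcal S[p[i]](B_{i-1}+x_ix_i^H)$.

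By induction and strict interlacing, $B_{i-1}$ has $d=\min(i,r)$ distinct eigenvalues. All but the last are simple. The last has multiplicity $r-d+1$ and is zero when $i\le r$. Under the reference law, $\omega$ therefore has density proportional to $\omega_d^{r-d}e^{-\sum\omega_l/a_i}$. When $d<r$, (3) shows that $\omega_d$ is proportional to $\prod_ly_l$. By Proposition 4(a), the reference density of $y$ is proportional to
$$\operatorname{Van}(y)\prod_{l\le d}y_l^{r-d}e^{-y_l/a_i}.\tag{4}$$

The spectrum of $B_i$ consists of $y_1,\dots,y_d$ and $r-d$ zeros. Write $p=p[i]$ and let $r-d$ eigenvalues tend to zero in the definition of $\mathcal S$. Up to a nonzero constant,
$$\mathcal S[p](B_i)=\frac{\det\big[p(y_1);\dots;p(y_d);\,p(0);\dots;p^{(r-d-1)}(0)\big]}{\operatorname{Van}(y)\prod_ly_l^{r-d}}.\tag{5}$$
The product of (4) and (5) is the determinant passed to Algorithm 2, and it has one strict sign. So $y$ is drawn correctly, by Proposition 3. Since (5) depends on $x_i$ only through $\omega$, the directions within the eigenspaces remain independent and uniform, as they are in $\operatorname{lift}$.

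*The rotation.* The matrix $B_N$ has simple positive spectrum, and so do its successive compressions. With $\lambda_{r+1}=0$, the target density of $\Omega=[u_1\cdots u_r]$ is proportional to
$$\prod_{j\le r}\det\big((\Omega^HB_N\Omega)_{[j]}\big)^{\lambda_j-\lambda_{j+1}}.$$
Fix $u_{m+1},\dots,u_r$, which determine the factors with $j\ge m$. Under Haar measure, $u_m$ is uniform on the unit sphere of their orthogonal complement. Its weights $\omega$ are then uniform on the simplex, and by Proposition 4(b) the next spectrum $y$ has density proportional to $\operatorname{Van}(y)$.

The factors with $j<m$ form $\Delta_\nu$, where $\nu=(\lambda_j-\lambda_m)_{j<m}$. By Proposition 2, their average over $u_1,\dots,u_{m-1}$ is proportional to $s_\nu(y)$. The required density of $y$ is therefore proportional to
$$\operatorname{Van}(y)\,s_\nu(y)=\det\big[y_l^{\nu_j+m-1-j}\big]_{l,j<m},$$
which is the positive determinant passed to Algorithm 2. The phases again remain uniform.

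*The cost.* Each $p[i]$ has degree at most $\lambda_1+r-1\le k$ and $O(k+r^2)$ coefficients in total. An antiderivative of $e^{-t/a_i}p[i](t)$ is $-a_ie^{-t/a_i}p[i-1](t)$. So all the evaluations, integrals and scalar distribution functions for one call to Algorithm 2 are formed in $O(r(k+r^2))$ operations, and the same bound holds in the rotation loop.

The new eigenvalues are the drawn $y$. Proposition 4 supplies their eigenvectors, and any null space is their orthogonal complement, at a cost of $O(r^3)$. There are fewer than $2N$ calls, with
$$\sum_{i\le N}\min(i,r)+\sum_{m\le r}(m-1)=Nr$$
scalar draws in all. Forming and orthogonalizing the frame costs $O(nNr)$, and the elementary DPPs cost $O(n\sum_c\lambda_c'^2)=O(nrk)$. ∎

Definition 1 allows repeated points and requires a positive semidefinite kernel, whereas the LU sampler of [25] accepts any kernel which defines a distribution. Standard arguments show that changing either feature leads to a hard problem, already for $\lambda=(k)$. The following statements concern Turing machines.

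**Proposition 6.** *Call a sampler efficient if it reaches total variation error $\varepsilon$ in time polynomial in the input length, $k$ and $\log(1/\varepsilon)$.*

*(a) If $\operatorname{IPP}((k),K)$ conditioned on having no repeated point has an efficient sampler, then $\mathsf{NP}=\mathsf{RP}$.*

*(b) If there is an efficient sampler for all Hermitian $K$ whose weights $\operatorname{per}(K_x)$ are nonnegative, then the polynomial hierarchy collapses.*

*Proof.* (a) Let $A\succeq0$ have nonzero diagonal, and rescale it so that the diagonal lies in $[1,2]$. Take $k=j$ and $K=A_{[j]}\oplus1$. The $j+1$ outcomes have weights $\operatorname{per}A_{[j]}$ and $\operatorname{per}A_{[j]\setminus i}$. Marcus's inequality [23],
$$A_{ii}\operatorname{per}A_{[j]\setminus i}\le\operatorname{per}A_{[j]}\le jA_{ii}\operatorname{per}A_{[j]\setminus i},$$
puts all these weights within a factor $2j$ of each other. Polynomially many samples thus estimate $\operatorname{per}A_{[j]}/\operatorname{per}A_{[j-1]}$ to inverse-polynomial relative error. Multiplying over $j$ approximates $\operatorname{per}A$ within a factor two, which is NP-hard [10].

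(b) For a nonzero integer matrix $B$ of order $m$, take $k=2m$ and the bipartite boson sampling kernel $K=\left(\begin{smallmatrix}0&B\\B^T&0\end{smallmatrix}\right)$ [14]. Every weight is zero or the square of a permanent. The outcome containing each site once has probability $(\operatorname{per}B)^2/h_k(K)$. As in [1], approximate counting over the sampler's random bits then approximates $(\operatorname{per}B)^2$ multiplicatively in $\mathsf{BPP}^{\mathsf{NP}}$. That task is #P-hard [1], and Toda's theorem gives the collapse. ∎

## 4 Deterministic approximation of IPP likelihoods

By Proposition 1, a sample with multiplicities $m_1,\dots,m_n$ has likelihood $\operatorname{imm}_\lambda(K_x)/(s_\lambda(K)\prod_im_i!)$. The denominator is easy to compute, so we study $\operatorname{imm}_\lambda(A)$ for a positive semidefinite $A$ of order $k$.

For a homogeneous polynomial $P$ of degree $m$ in $m$ variables with nonnegative coefficients, let
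$$\operatorname{Cap}(P)=\inf_{z>0}\frac{P(z)}{z_1\cdots z_m}.$$
Gurvits [16] proved that, if $P$ has no zero with all $\operatorname{Re}z_i>0$, then its coefficient of $z_1\cdots z_m$ is at least $(m!/m^m)\operatorname{Cap}(P)\ge e^{-m}\operatorname{Cap}(P)$. The polynomial $s_\lambda(AZ)$ can have such zeros, but each term of the mixture (2) has none. The difficulty is to exchange the infimum over $z$ with the average over frames. We do this by replacing the law of the frame with a suitable Gaussian law.

Let $\mathcal G$ be the compact convex set of tuples $\Gamma=(\Gamma_1,\dots,\Gamma_r)$ of $k\times k$ matrices with $\Gamma_j\succeq I$ and $\sum_j\operatorname{tr}(\Gamma_j-I)\le3k/4$. Under $\mathbb E_\Gamma$, the columns $g_j$ of $G$ are independent Gaussians with covariances $\Gamma_j$. Put
$$D_m(M;\Gamma)=\mathbb E_\Gamma\det(G^HMG)_{[m]},\qquad D_\lambda(M;\Gamma)=\prod_cD_{\lambda'_c}(M;\Gamma).$$
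From now on, $d$ is the number of diagonal boxes of $\lambda$. For $j\le d$, let $\alpha_j=\lambda_j-j$ and $\beta_j=\lambda'_j-j$. Both sequences strictly decrease, $\alpha_j,\beta_j\ge d-j$, and $\sum_j(\alpha_j+\beta_j+1)=k$.

**Proposition 7.** $H_\lambda\le e^{3k/2}\prod_{j\le d}\alpha_j!\,\beta_j!$.

*Proof.* The hook formula in Frobenius coordinates, followed by the arithmetic-geometric mean inequality, gives
$$\frac{H_\lambda}{\prod_j\alpha_j!\beta_j!}=\frac{\prod_{i,j}(\alpha_i+\beta_j+1)}{\prod_{i<j}(\alpha_i-\alpha_j)(\beta_i-\beta_j)}\le\frac{(k/d)^{d^2}}{\prod_{i<d}(i!)^2}.$$
We claim that $\sum_{i<d}2\log i!\ge d^2(\log d-\frac32)$. This holds at $d=1$. Passing from $d$ to $d+1$ increases the right side by at most $(2d+1)\log(d+1)-2d-\frac32$. By Stirling's lower bound, it increases the left side by at least $(2d+1)\log(d+1)-2d-2+\log2\pi$, which is larger.

With $\theta=d^2/k\le1$, the ratio is therefore at most $\exp(k\theta(\frac32-\log\theta))$. This is increasing on $0<\theta\le1$, so it is at most $e^{3k/2}$. ∎

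**Proposition 8.** *For each $M\succeq0$ there is a $\Gamma\in\mathcal G$ with $D_\lambda(M;\Gamma)\ge e^{-3k/2}H_\lambda s_\lambda(M)$.*

*Proof.* By unitary invariance, take $M=\operatorname{diag}(a_1\ge\dots\ge a_k)$, and let $\tau_j=\sum_{i>j}a_i$. Set
$$\Gamma_j=I+(\alpha_j/2+d-j)\,\mathbf e_j\mathbf e_j^H\quad(j\le d),\qquad\Gamma_j=I\quad(j>d).$$
Since $d-j\le\frac14\alpha_j+\frac34\beta_j$, this tuple lies in $\mathcal G$. By Cauchy–Binet and independence,
$$D_m(M;\Gamma)=\sum_{i_1,\dots,i_m\text{ distinct}}\ \prod_{j\le m}a_{i_j}(\Gamma_j)_{i_j,i_j}.$$

For column $c$, let $m=\lambda'_c$ and $\ell=\min(c,m)\le d$, and keep only the terms with $i_j\ge j$ for all $j\le\ell$. For fixed $i_1,\dots,i_\ell$, the sum over the other indices is at least $(m-\ell)!\,e_{m-\ell}(a_{\ell+1},\dots,a_k)$.

Next sum over $i_1$, then $i_2$, and so on. The sum over $i_j$ must avoid at most $d-j$ indices, all greater than $j$. The extra term $d-j$ in $\Gamma_j$ makes up for them, so this sum is at least $\tau_j+(1+\alpha_j/2)a_j$. Row $j$ contributes such a factor in $\alpha_j+1$ columns. Hence
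$$D_\lambda(M;\Gamma)\ge\prod_{j\le d}\big(\tau_j+(1+\alpha_j/2)a_j\big)^{\alpha_j+1}\,\beta_j!\,e_{\beta_j}(a_{j+1},\dots,a_k).$$

In the variables $a_j,\dots,a_k$, Euler's identity and $\partial_ih_t=h_{t-1}+a_i\partial_ih_{t-1}$ give $t\,h_t\le(\tau_j+ta_j)h_{t-1}$. Multiplying over $t\le\alpha_j+1$ and applying the arithmetic-geometric mean inequality,
$$(\alpha_j+1)!\,h_{\alpha_j+1}(a_j,\dots,a_k)\le\big(\tau_j+(1+\alpha_j/2)a_j\big)^{\alpha_j+1}.$$
Finally, split each semistandard tableau into its row segments starting on the diagonal and its column segments strictly below it. This shows that
$$s_\lambda(M)\le\prod_{j\le d}h_{\alpha_j+1}(a_j,\dots,a_k)\,e_{\beta_j}(a_{j+1},\dots,a_k).$$
The last three inequalities and Proposition 7 give the claim. ∎

**Proposition 9.** *Let $A\succ0$ and $M(z)=A^{1/2}ZA^{1/2}$. For every $\Gamma\in\mathcal G$,*
$$H_\lambda\operatorname{imm}_\lambda(A)\ge e^{-(7/4+\gamma)k}\operatorname{Cap}\big(D_\lambda(M(z);\Gamma)\big).$$

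*Proof.* Let $b_S=|\det(A^{1/2}G)_{S,[|S|]}|^2$ and $z^S=\prod_{i\in S}z_i$, so that
$$P_G(z):=\Delta_\lambda(G^HM(z)G)=\prod_c\sum_{|S|=\lambda'_c}b_Sz^S.$$
Let $\kappa(G)$ be its coefficient of $z_1\cdots z_k$. By Propositions 1 and 2, the standard Gaussian mean of $\kappa$ is $H_\lambda\operatorname{imm}_\lambda(A)$.

If $G$ has full rank and all $\operatorname{Re}z_i>0$, then each leading block of $G^HM(z)G$ has positive definite Hermitian part and is nonsingular. So Gurvits's inequality applies to $P_G$. The relative entropy of the law $\Gamma$ with respect to the standard law is $\sum_j(\operatorname{tr}(\Gamma_j-I)-\log\det\Gamma_j)\le3k/4$. A change of measure and Jensen's inequality give
$$\log\big(H_\lambda\operatorname{imm}_\lambda(A)\big)\ge\mathbb E_\Gamma\log\kappa-\tfrac34k\ge\mathbb E_\Gamma\log\operatorname{Cap}(P_G)-\tfrac74k.\tag{6}$$

Let $\bar b_S=\mathbb E_\Gamma b_S>0$. We use an estimate of Barvinok [5]; bounds of this type also underlie the permanent algorithms of [2, 3, 10]. A positive semidefinite form in a Gaussian vector equals its mean times a convex combination of unit exponentials. By concavity, its expected logarithm is at least the logarithm of its mean minus $\gamma$. Applying this to one column at a time yields
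$$\mathbb E_\Gamma\log b_S\ge\log\bar b_S-\gamma|S|.\tag{7}$$

Consider $\varphi(y)=\log D_\lambda(M(e^y);\Gamma)-\sum_iy_i$, which is unchanged when a constant is added to every $y_i$. If $\lambda=(1^k)$, then $\varphi$ is constant. Otherwise all columns are shorter than $k$, and since every $\bar b_S$ is positive, $\varphi$ tends to infinity with $\max y-\min y$. In either case it has a minimizer $y$.

With $z=e^y$, let $\nu_c$ be the probability distribution on $\lambda'_c$-subsets proportional to $\bar b_Sz^S$. Stationarity says that $\sum_c\nu_c(i\in S)=1$ for every $i$. Apply the weighted arithmetic-geometric mean inequality, with weights $\nu_c$, to the factors of $P_G$. The powers of the variables multiply to $z_1\cdots z_k$, so
$$\log\operatorname{Cap}(P_G)\ge\sum_c\sum_S\nu_c(S)\log\frac{b_S}{\nu_c(S)}.$$
With $\bar b_S$ in place of $b_S$, the right side is $\min\varphi$. By (7), its expectation is at least $\min\varphi-\gamma k$. Substituting into (6) completes the proof. ∎

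**Theorem 4 (A van der Waerden inequality for immanants).** *For every partition $\lambda$ of $k$ and every positive semidefinite $A$ of order $k$,*
$$e^{-(17/4+\gamma)k}\operatorname{Cap}(s_\lambda(AZ))\le\operatorname{imm}_\lambda(A)\le\operatorname{Cap}(s_\lambda(AZ)).$$
*If the entries of $A$ have rational real and imaginary parts, a deterministic polynomial-time algorithm returns $R$ with $\operatorname{imm}_\lambda(A)\le R\le e^{5k}\operatorname{imm}_\lambda(A)$.*

*Proof.* The upper bound holds because the coefficients are nonnegative. The capacity is monotone in $A$ and the immanant is continuous, so it suffices to prove the lower bound for $A\succ0$.

Proposition 8 provides a $\Gamma$ for each $z$, and Proposition 9 needs one $\Gamma$ for all $z$. To pass between them, define
$$Q_m(z,t;\Gamma)=e_m\Big(M(z)^{1/2}\Big(\sum_{j\le m}t_j\Gamma_j\Big)M(z)^{1/2}\Big).$$
By Cauchy–Binet, this is a polynomial in $(z,t)$ with nonnegative coefficients. Its coefficient of $t_1\cdots t_m$ is multilinear in the $\Gamma_j$ and equals $\det(G^HM(z)G)_{[m]}$ when $\Gamma_j=g_jg_j^H$. That coefficient is therefore $D_m(M(z);\Gamma)$.

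If $z>0$ and all $\operatorname{Re}t_j>0$, the eigenvalues of the argument of $e_m$ lie in the open right half-plane. There $e_m$ does not vanish, by the Gauss–Lucas theorem. Gurvits's inequality in $t$ gives
$$D_m(M(z);\Gamma)\le\inf_{t>0}\frac{Q_m(z,t;\Gamma)}{t_1\cdots t_m}\le e^mD_m(M(z);\Gamma).\tag{8}$$

Give each column its own variables $u_c\in\mathbb R^{\lambda'_c}$, and set
$$\Psi(\Gamma;y,u)=\sum_c\Big(\log Q_{\lambda'_c}(e^y,e^{u_c};\Gamma)-\sum_ju_{c,j}\Big)-\sum_iy_i.$$
This function is continuous, and it is convex in $(y,u)$. It is concave in $\Gamma$, since $e_m^{1/m}$ is concave on positive definite matrices [24]. As $\mathcal G$ is compact and convex, Sion's minimax theorem [26] gives a $\Gamma^*\in\mathcal G$ with
$$\inf_{y,u}\Psi(\Gamma^*;y,u)=\inf_{y,u}\max_{\Gamma\in\mathcal G}\Psi(\Gamma;y,u)\ge\log\big(H_\lambda\operatorname{Cap}(s_\lambda(AZ))\big)-\tfrac32k.$$
The inequality uses the left half of (8) and Proposition 8. By the right half of (8),
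$$\operatorname{Cap}\big(D_\lambda(M(z);\Gamma^*)\big)\ge e^{-5k/2}H_\lambda\operatorname{Cap}(s_\lambda(AZ)),$$
and Proposition 9 gives the lower bound.

For the algorithm, compute the determinant if $\lambda=(1^k)$. Otherwise clear denominators, so that $\operatorname{imm}_\lambda(A)$ is a nonnegative integer, and let $L$ bound the moduli of the entries. Replacing $A$ by $A'=A+\delta I$, with $0<\delta\le1$, changes the immanant by at most $\delta k(k!)^2(L+1)^k$. Choose a $\delta$ of polynomial bit length which makes this at most $e^{-6k}$.

The function $\psi(y)=\log s_\lambda(A'\operatorname{diag}(e^y))-\sum_iy_i$ is convex and $2k$-Lipschitz in the maximum norm. It can be evaluated by the Jacobi–Trudi determinant. Since $\lambda$ dominates $(2,1^{k-2})$,
$$s_\lambda(A'Z)\ge\delta^ks_\lambda(Z)\ge\delta^k\,z_1\cdots z_k\,z_i/z_j$$
for all $i,j$. Thus $\psi(y)\ge k\log\delta+\max y-\min y$, and after fixing $y_1=0$ the minimum lies in a box of polynomial width.

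The ellipsoid method [15] now finds, in polynomial time, an upper bound $R$ on $\operatorname{Cap}(s_\lambda(A'Z))$ which is tight within $e^{1/10}$. Since $17/4+\gamma<4.83$,
$$\operatorname{imm}_\lambda(A)\le R\le e^{4.93k}\big(\operatorname{imm}_\lambda(A)+e^{-6k}\big).$$
Hence $R<1$ exactly when the immanant vanishes, and in that case we return zero. Otherwise $R\le e^{5k}\operatorname{imm}_\lambda(A)$. ∎

For example, suppose that an IPP places $k$ points on $k$ sites, with one point expected at each site. The capacity is then attained at $z=(1,\dots,1)$, so every site is occupied with probability at least $e^{-5k}$, whatever the character. By [10], the algorithmic factor in Theorem 4 cannot be made subexponential for all $\lambda$ unless $\mathsf P=\mathsf{NP}$.

## 5 Conclusions

Every Immanantal Point Process with a positive semidefinite kernel is a superposition of independent elementary DPPs once a random flag is fixed. The flag can be drawn exactly by eliminations of order at most $r$ with random pivots. Exact sampling therefore extends from the sign and trivial characters to all irreducible characters, within the operation count of the standard spectral DPP sampler. The same representation compares each likelihood with the value of a convex program.

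Several questions remain. We have analyzed the sampler only in exact arithmetic and have not implemented it. The monomial bases in Algorithm 3 are likely to be poorly conditioned, so a rounding analysis and a better basis are needed. The $Nr^3$ term dominates for tall diagrams, and a nested dissection of the $N\times r$ array of interlacing eigenvalues might reduce it to $Nr^2$. The best base in Theorem 4 is also unknown.

Finally, Proposition 6 obstructs a sampler for all admissible kernels, but it leaves room for structured non-Hermitian classes. Totally nonnegative kernels are a natural next case.
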